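# The error of local risk minimization at the test point

Claude

*Autonomous unpublished manuscript*

## Abstract

Vapnik and Bottou bound the risk of a classifier averaged over a vicinity of a test point. A local algorithm, however, uses this classifier only at the test point itself. We determine how much of their guarantee holds there. We assume inputs in a cube of fixed dimension $n$, a width chosen in advance, a set of classifiers of VC-dimension $h$ containing the Bayes rule, and label noise bounded away from $0$ and $1/2$.

Let $k$ be the number of examples per vicinity. For the normal locality function, we find the worst-case excess error up to powers of the logarithm of the sample size, whenever $h$ and $k/h$ exceed such a power. About $h$ examples per vicinity control the local risk, but about $h^{\max(1+n/4,\;n/2)}$ are needed at the test point.

For the hard threshold locality function and $n\ge2$, no number of examples per vicinity suffices, even with bounded VC-dimension. For both functions, a random displacement of the vicinity restores the rate $h/k$, up to logarithms.

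## 1 Introduction.

A local algorithm (Bottou & Vapnik, 92) receives a test pattern $x_0$, weights the training examples by their proximity to $x_0$, and trains a classifier on the weighted examples. It evaluates this classifier at $x_0$ and then discards it.

The theory of these algorithms (Vapnik & Bottou, 93) bounds the *local risk*, the average error of the classifier over the vicinity. Suppose that there are $l$ examples, about $k$ of them in the vicinity, and that the classifiers have VC-dimension $h$. Inequality (29) of that paper, which underlies its Theorem 6, gives a confidence interval of order

$$\sqrt{h\ln l\,/\,k}. \tag{1}$$

The hard threshold and the normal locality functions receive the same guarantee.

The declared purpose of the method is to classify $x_0$. The natural improvement of (1) would therefore be a similar bound on the error at $x_0$. It does not follow by averaging, because the classifier changes with $x_0$. Each classifier could be right on almost all of its vicinity and wrong at the center.

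Earlier work reaches the center through special properties of the classifiers or of the method. Consistency is known for local constants (Stone, 77), for localized versions of consistent methods (Zakai & Ritov, 09), and for local regularized kernel or linear machines (Hable, 13; Ganti & Gray, 13). The closest quantitative result is that of (Basu et al., 22), which treats local empirical risk minimization for Lipschitz scoring functions under a margin condition. Smoothness of the fitted functions plays the same role in (Banerjee & Sarkar, 26). We know of no earlier upper or lower bound for this algorithm at the test point in terms of the VC-dimension.

We give such bounds when the inputs lie in an $n$-dimensional cube, the width is fixed in advance, the Bayes rule belongs to the set, and the noise is bounded away from $0$ and $1/2$. In this setting, global empirical risk minimization has excess error $O(h\ln l/l)$ (Massart & Nédélec, 06), so one would expect a local rate of about $h/k$.

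For the normal locality function, the worst-case rate is instead $\min(1,\Psi)$, where

$$
\Psi=\begin{cases}
h\,k^{-4/(n+4)} & \text{if } k<h^{2+n/2} \text{ and } n\le4,\\
h^{n/4}\,k^{-1/2} & \text{if } k<h^{2+n/2} \text{ and } n>4,\\
h^{1+n/2}/k & \text{if } k\ge h^{2+n/2}.
\end{cases} \tag{2}
$$

This holds up to powers of $\ln l$, provided $h$ and $k/h$ exceed a power of $\ln l$. Until $k$ reaches about $h^{\max(1+n/4,\,n/2)}$, the algorithm can contradict the Bayes rule at almost every test point, although all its local risks are nearly optimal. With the hard threshold and $n\ge2$, this can happen for bounded $h$ and arbitrarily large $k$.

Section 2 states the problem. Sections 3 and 4 prove the lower and upper bounds for the normal locality function, and section 5 treats the hard threshold. Section 6 shows that the loss comes from centering the vicinity exactly at the test point.

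## 2 Local Risk and Error at the Test Point.

We take the width of the vicinity as the unit of length. The inputs then lie in $\Omega=[0,R]^n$, with $R\ge1$, and the hard threshold and normal locality functions are

$$K_1(z)=\mathbf 1\{|z|\le1\},\qquad K_2(z)=e^{-|z|^2}.$$

The training examples $(x_1,y_1),\dots,(x_l,y_l)$ and the test example $(x_0,y_0)$ are independent and identically distributed, with labels in $\{0,1\}$ and $l\ge3$. We put

$$k=l/R^n,\qquad L=\ln l.$$

Let $\mathcal F$ be a set of indicator functions of VC-dimension at most $h$. We assume that, for a fixed $a\in(0,1/4]$, some $f^*\in\mathcal F$ satisfies

$$a\le P\{y\ne f^*(x)\mid x\}\le \tfrac12-a. \tag{3}$$

Thus $f^*$ is the Bayes rule. All our lower bounds use the *standard distribution*: $x$ is uniform, $f^*=0$, and $y=1$ with probability $1/4$ independently of $x$.

The local algorithm with center $u$ minimizes the empirical local risk

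$$\sum_i \mathbf 1\{f(x_i)\ne y_i\}\,K(x_i-u)$$

over $\mathcal F$. Except in section 6, the center is $u=x_0$.

Let $p^+$ be the probability that *some* minimizer disagrees with $f^*$ at $x_0$, and $p^-$ the probability that *all* minimizers do. However ties are broken, the excess probability of error lies between $2ap^-$ and $p^+$.

We identify $f$ with the set $A=\{x:f(x)\ne f^*(x)\}$. Put $\xi_i=1$ if $y_i\ne f^*(x_i)$, and $\xi_i=-1$ otherwise. The algorithm then maximizes the *gain*

$$G_A(u)=\sum_{i:\,x_i\in A}\xi_i\,K(x_i-u). \tag{4}$$

The empty set represents $f^*$ and has gain zero.

The letters $c,C$ denote positive constants depending only on $n$ and $a$. As usual, the events defined by $\mathcal F$ are assumed measurable.

## 3 Lower Bound for the Normal Locality Function.

In this section $K=K_2$, the distribution is standard, and $l$ is large.

Each classifier will have two parts. The *target* is a subset of a small cell, on which the classifier is wrong. The *beacon* is a finite set, whose gain is largest when the center lies in that cell. The beacons draw the algorithm to the cell of the test point.

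Divide $\Omega$ into cubic cells of side $\delta$, with $R/\delta$ an integer. Each cell contains on average $\nu=k\delta^n$ examples. Choose numbers $H$ and $q$ such that

$$\delta\le L^{-2},\qquad H\le \frac{k}{L^{n+1}},\qquad q\nu\le \frac H{L^5},\qquad 1+q\sqrt\nu\le \frac{H\delta^2}{L^5}, \tag{5}$$

$$\text{either}\quad q=1\quad\text{or}\quad L^2/\nu\le q\le 1/L. \tag{6}$$

These conditions imply $H\ge L^9$ and $\delta\ge l^{-1/2}$. In particular, there are at most $l^{1+n/2}$ cells.

The last condition in (5) makes a quadratic restoring term exceed the random fluctuations in a cell, as in the argument of (Imry & Ma, 75). For small $q$, we keep the fluctuations small by taking the best of many random targets, an idea from the random energy model (Derrida, 81).

**Targets.** Cut the cells into boxes so small that $x_0,\dots,x_l$ lie in distinct boxes with probability at least $1-1/l$. Give each cell $M$ random targets, independently of the data. Each target includes each box of its cell independently with probability $q$. Write

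$$Z(T)=\sum_{i:\,x_i\in T}\xi_i,\qquad m=12(q\nu+L^2),\qquad w=\lceil 6qL\sqrt\nu+L^2\rceil,$$

where the sum runs over training examples. Let $Q_0$ be the cell of $x_0$.

**Lemma 1.** There are an integer $M\le e^{7q\nu}$ and a number $t$ such that, with probability at least $1-C/L$:

1. every target contains at most $m$ training points;
2. in every cell, $|\max_T Z(T)-t|\le w$;
3. exactly one of the $M$ targets of $Q_0$ maximizes $G_T(x_0)$.

The proof is in Appendix 1.

**Beacons.** A beacon of a cell $Q$ is any set $B\subset\Omega\setminus Q$ of at most $2H$ points such that

$$\sum_{b\in B}K(b-x)\le H\,e^{-d(x,Q)^2/2}\quad\text{for all }x\in\mathbb R^n. \tag{7}$$

**Lemma 2.** With probability at least $1-C/L$, the cell $Q_0$ has a beacon $B$ with $G_B(x_0)\ge H-2$.

The proof is in Appendix 2.

**The set of classifiers.** Let $\mathcal F$ consist of the empty set and all unions $T\cup B$ of a target and a beacon of the same cell. If it shatters $r$ points, then

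$$2^r\le 2\,l^{1+n/2}M\sum_{j\le2H}\binom rj\le e^H\,4^H\,(3/2)^r.$$

Its VC-dimension is therefore at most $9H$, for every outcome of the targets.

Consider the event on which the conclusions of both lemmas hold, the points lie in distinct boxes, and $x_0$ is at distance at least $\delta/L$ from the boundary of $Q_0$. It has probability at least $1-C/L$. By (5),

$$m\le 24H/L^5,\qquad w\le 7H\delta^2/L^3. \tag{8}$$

If a cell is at distance $d$ from $x_0$, each of its targets satisfies

$$|G_T(x_0)-Z(T)|\le m\min\{1,(d+\sqrt n\,\delta)^2\}. \tag{9}$$

Hence some classifier of $Q_0$ has gain at least

$$H-2+t-w-mn\delta^2. \tag{10}$$

Its gain is also at least $H-2-m>0$, so it beats the empty set.

Any other cell has $d\ge\delta/L$, and the right side of (9) is then at most $CmL^2\min(1,d^2)$. By (7), its beacons have gain at most $H-\frac H3\min(1,d^2)$. Its classifiers therefore have gain at most

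$$H+t+w-\frac{H\delta^2}{4L^2}.$$

By (8), this is smaller than (10).

Beacons are disjoint from their cells, so the gains of a target and a beacon add. Every maximizer thus uses the unique best target of $Q_0$.

The event above and the index of this target depend only on the data and on which training points belong to each target. The box of $x_0$ contains no training point. Conditionally on this information, it belongs to the winning target with probability $q$. Averaging over the targets, we find a fixed set $\mathcal F$ for which

$$p^-\ge q\,(1-C/L). \tag{11}$$

**Choice of the parameters.** Assume $L^C\le h\le k/L^C$, with $C$ large. Put $\delta_*=k^{-1/(n+4)}$ in the first case of (2), and $\delta_*=h^{-1/2}$ in the other two. In every case $\delta_*\ge h^{-1/2}$ and

$$\Psi=\min\left\{\frac h{k\delta_*^n},\ \frac{h\delta_*^2}{\sqrt{k\delta_*^n}}\right\}.$$

Take $H=h/9$ and $\delta\in[L^4\delta_*,2L^4\delta_*]$, with $R/\delta$ an integer. The first two conditions of (5) hold, and $H\delta^2/L^5\ge L^3/9$. The last two hold for every $q\le q_0$, where

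$$q_0=\min\left\{\frac H{L^5\nu},\ \frac{H\delta^2}{2L^5\sqrt\nu}\right\}\ge\frac{\Psi}{L^{4n+6}}.$$

If $q_0\ge1$, take $q=1$. Otherwise take $q=q_0/L$. In the latter case, either $q_0\nu=H/L^5\ge L^4$, or $q_0\nu\ge(q_0\sqrt\nu)^2\ge L^6/324$, so (6) holds. Inequality (11) now gives the following result.

**Theorem 1.** For every $n$ there is a constant $C$ with this property. Let $l\ge C$ and $L^C\le h\le k/L^C$. There is a set of classifiers of VC-dimension at most $h$, containing the Bayes rule of the standard distribution, for which the normal locality function gives

$$p^-\ge L^{-C}\min(1,\Psi).$$

If $\Psi\ge L^C$, this set satisfies $p^-\ge1-C/L$.

Every classifier in this set differs from $f^*$ on a volume at most $L^{-2n}$. All local risks are therefore $1/4+o(1)$. When $\Psi\ge L^C$, the probability of error of the algorithm is nevertheless $3/4-o(1)$.

## 4 Upper Bound for the Normal Locality Function.

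We now show that no set of classifiers and no distribution satisfying (3) can do substantially worse. Assume $1\le h\le k$.

Consider $N=l+1$ examples, and let the sums (4) run over all of them. Let $E_i$ be the event that, when example $i$ is left out, some maximizer with center $x_i$ contains $x_i$. By symmetry,

$$p^+=\frac1N\sum_iP(E_i).$$

We condition on the inputs from now on. The signs $\xi_i$ are independent, with $\eta_i=P\{\xi_i=1\}\in[a,1/2-a]$. We keep one set $A$ for each trace on the inputs. By the Vapnik–Chervonenkis–Sauer lemma, there are at most $(N+1)^h$ of them. Put

$$S_A(x)=\sum_{i:\,x_i\in A}K(x_i-x).$$

**Lemma 3.** Let $K$ be $K_1$ or $K_2$, and let $D=ChL$ with $C$ large enough. With probability at least $1-N^{-3}$, for all $A$ and all $x\in\mathbb R^n$,

$$G_A(x)\ge0\quad\Longrightarrow\quad S_A(x)\le D. \tag{12}$$

*Proof.* Closed balls have VC-dimension $n+1$, so their intersections with the sets $A$ have at most $(N+1)^{h+n+1}$ traces. On a trace with $s\ge1$ indices, Hoeffding's inequality and $E\xi_i\le-2a$ give

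$$P\Big\{\sum(\xi_i+a)>aD\Big\}\le e^{-a^2(D+s)^2/(2s)}\le e^{-2a^2D}.$$

With probability at least $1-N^{-3}$, none of these events occurs. The sets $\{K\ge v\}$, $0<v\le1$, are balls. Integrating over $v$ gives $G_A+aS_A\le aD$. ∎

Call $\xi$ *good* if (12) holds. Let $K=K_2$, and consider the best gain as a function of the center:

$$V(x)=\max_AG_A(x)\ge0.$$

We approximate $V$ by a discrete form of the double envelope of (Lasry & Lions, 86). For $\delta\le1$, set

$$\Lambda=(2+8\ln N)D+4,\qquad U_\delta=\delta\mathbb Z^n\cap[-1,R+1]^n,$$

$$W(u)=\min_{z\in\mathbb R^n}\{V(z)+\Lambda|z-u|^2\},\qquad V_\delta(x)=\max_{u\in U_\delta}\{W(u)-\Lambda|x-u|^2\}.$$

Note that $|U_\delta|\le(4R/\delta)^n$. For every $\xi$, we have $-n\Lambda\le V_\delta\le V\le N$ on $\Omega$.

Let $\partial_iF$ denote the value of $F$ at $\xi_i=1$ minus its value at $\xi_i=-1$. For $F=V(x)$, $W(u)$ or $V_\delta(x)$, we have $0\le\partial_iF\le2$.

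**Lemma 4.** If $\xi$ is good, then:

1. $V_\delta\ge V-n\Lambda\delta^2/2$ on $\Omega$;
2. at most $CD(R/\delta)^n$ indices $i$ satisfy both $\xi_i=1$ and $\partial_iV_\delta(x_i)>0$.

The proof is in Appendix 3. Part 1 has the accuracy familiar from the approximation of convex functions (Bronshtein, 76). What we need in addition is that the approximation is monotone in each label.

We relate the leave-one-out error to a covariance, in the spirit of (Efron, 04). With $\zeta_i=\xi_i-E\xi_i$, define

$$\Gamma(\delta)=E\sum_i\zeta_iV_\delta(x_i)=\sum_i2\eta_i(1-\eta_i)\,E\,\partial_iV_\delta(x_i). \tag{13}$$

**A fine grid detects the errors.** Suppose $n\Lambda\delta^2\le1$. On $E_i$, restoring example $i$ with $\xi_i=1$ raises the best gain at $x_i$ by one. Restoring it with $\xi_i=-1$ cannot raise that gain. Hence $\partial_iV(x_i)\ge1$.

If the configuration with $\xi_i=1$ is good, part 1 of Lemma 4 and the inequality $V_\delta\le V$ give $\partial_iV_\delta(x_i)\ge1/2$. This configuration is bad with probability at most $N^{-3}/a$. Since $\partial_iV_\delta$ is never negative and $2\eta_i(1-\eta_i)\ge a$,

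$$\sum_iP(E_i)\le\frac2a\,\Gamma(\delta)+C. \tag{14}$$

**A coarse grid depends on few labels.** Since $\partial_iF$ does not depend on $\xi_i$, we have $\eta_iE\,\partial_iF=E[\mathbf 1\{\xi_i=1\}\,\partial_iF]$. Part 2 of Lemma 4 therefore gives

$$\Gamma(\delta)\le CD(R/\delta)^n. \tag{15}$$

**Passing from one grid to the next.** For good $\xi$, the vector

$$v(\xi)=\big(V_{\delta/2}(x_i)-V_\delta(x_i)\big)_{i\le N}$$

has entries of absolute value at most $n\Lambda\delta^2/2$. It is determined by the numbers $W(u)\in[0,D]$, $u\in U_{\delta/2}$.

Group the good configurations according to the integers $\lfloor NW(u)\rfloor$, and choose one vector $v$ from each group. The logarithm of the number of groups is at most $CL(R/\delta)^n$. Within a group, the vectors differ by at most $2/N$ in each entry.

For $J'$ fixed vectors of Euclidean norm at most $b$, Hoeffding's lemma gives $E\max_v|\zeta\cdot v|\le b\sqrt{2\ln(2J')}$. The bad configurations contribute at most $CN^{-2}(N+n\Lambda)\le C$. Hence

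$$\Gamma(\delta/2)-\Gamma(\delta)\le C\Lambda\delta^2\sqrt{NL(R/\delta)^n}+C. \tag{16}$$

Now choose $\delta_0\le1$, put $\delta_j=2^{-j}\delta_0$, and let $J$ be the first index with $n\Lambda\delta_J^2\le1$. Then $J\le CL$. We apply (15) at $\delta_0$, (16) at each $\delta_j$ with $j<J$, and (14) at $\delta_J$. After averaging over the inputs,

$$p^+\le C\left(\frac D{k\delta_0^n}+\Lambda\sqrt{\frac Lk}\,\sum_{j<J}\delta_j^{\,2-n/2}+\frac LN\right). \tag{17}$$

Here $\Lambda\le ChL^2$ and $1/N\le\Psi$. The three cases of (2) correspond to three choices of $\delta_0$.

- In the first, take $\delta_0=k^{-1/(n+4)}$. The sum is at most $J\delta_0^{2-n/2}$.
- In the second, take $\delta_0=1$. The sum is at most $J(n\Lambda)^{n/4-1}$, and $h/k\le\Psi$.
- In the third, take $\delta_0=(n\Lambda)^{-1/2}$. The sum is empty.

**Theorem 2.** Let $1\le h\le k$. For every set of classifiers of VC-dimension at most $h$, and every distribution on $\Omega\times\{0,1\}$ satisfying (3), the normal locality function gives

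$$p^+\le C\,L^{n+3}\,\Psi.$$

No density is assumed for the inputs, and no regularity for the classifiers. The lower bound on the noise cannot be dropped from this statement. With uniform inputs and all labels zero, the empty set and the singletons give $p^+=1$.

## 5 Lower Bound for the Hard Threshold Locality Function.

With the hard threshold, a few examples near the edge of the vicinity locate its center very precisely. Beacons of bounded size are then enough.

Let $n\ge2$, take the standard distribution, and let $k$ and $R$ tend to infinity. Divide space into cells $Q=\prod_r[c_r,c_r+\epsilon)$ of side $\epsilon=k^{-1.3/n}$. Give each cell the $2n$ *caps*

$$\{x: d(x,Q)\le1,\ x^{(r)}\ge c_r+1\},\qquad \{x: d(x,Q)\le1,\ x^{(r)}<c_r+\epsilon-1\}.$$

They lie within $O(\sqrt\epsilon)$ of the points $(c_1,\dots,c_n)\pm e_r$, so for large $k$ their mutual distances exceed one. If the unit ball around $x_0$ meets all the caps of $Q$, then $x_0\in Q$.

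Let $\mathcal F$ consist of the empty set and all unions of a cell with at most five points from each of its caps. Each such set is a box together with at most $10n$ points. Sets of this form have at most $(s+1)^{12n}$ traces on $s$ points, so their VC-dimension is bounded in terms of $n$.

Each of the following statements holds with probability tending to one.

- The vicinity of $x_0$ lies in $\Omega$, and $x_0$ is at distance at least $\epsilon/\ln k$ from the boundary of its cell $Q_0$.
- Each cap of $Q_0$ contains five examples labelled 1 inside the vicinity. Indeed, their expected number is at least $ck(\epsilon/\ln k)^{(n+1)/2}$, and $k\epsilon^{(n+1)/2}\ge k^{1/40}$.
- The cell $Q_0$ contains no training point, since $k\epsilon^n=k^{-0.3}$.
- No cell meeting the vicinity contains five training points. The union bound is $C\epsilon^{-n}(k\epsilon^n)^5=Ck^{-0.2}$.

The cell $Q_0$ then achieves gain $10n$. Any other cell has a cap missing the vicinity, and achieves at most $5(2n-1)+4$. Every maximizer thus contains $x_0$, and $p^-\to1$.

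We can also remove the dependence of $\mathcal F$ on $l$. Rescale $\Omega$ to the unit cube. Along a subsequence $l_j$, let $r_j$ be the radius of the vicinity and $s_j$ the side of the cells. Choose the subsequence so sparse that $r_j$ decreases and

$$r_j\sum_{i<j}1/s_i\to0,\qquad l_j^2\,r_{j+1}^n\to0.$$

Take the union of the corresponding sets of classifiers. The bound on the VC-dimension still applies.

At sample size $l_j$, with probability tending to one, the vicinity lies in a single cell of each earlier grid and contains more zeros than ones. An earlier classifier then either covers the vicinity and has negative gain, or meets it in at most one cap and has gain at most five. A later classifier has diameter at most $3r_{j+1}$. With probability tending to one, no two training points are this close, so its gain is at most one. The maximizers are therefore unchanged.

**Theorem 3.** Let $n\ge2$, and take the standard distribution on the unit cube. Let the radius $r(l)$ of the hard threshold satisfy $r(l)\to0$ and $l\,r(l)^n\to\infty$. There is a single set of classifiers, containing the Bayes rule and of VC-dimension bounded in terms of $n$ alone, for which

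$$\limsup_{l\to\infty}p^-=1.$$

The set depends on the sequence of radii. If $l\,r(l)^n$ grows as a power of $l$, Theorem 2 shows that the normal locality function, with the same set and the same widths, gives $p^+\to0$. The two locality functions, which (1) treats alike, thus have opposite behavior at the test point.

## 6 Local Risk Minimization with a Random Center.

Both constructions use the fact that the weights reveal the position of the test point. This suggests the following modification.

**Principle.** Draw $z$ with density $K/\int K$, independently of the data. Minimize the empirical local risk with center $x_0+z$, and evaluate the resulting classifier at $x_0$.

We use the leave-one-out notation of section 4. Let $E_i(u)$ be the event that, without example $i$, some maximizer with center $u$ contains $x_i$. For the modified algorithm, $p^+$ is the average over the inputs of

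$$\frac1{N\int K}\int\sum_iK(x_i-u)\,P(E_i(u))\,du.$$

Suppose that $E_i(u)$ holds, $\xi_i=1$ and $K(x_i-u)>0$. Then every maximizer for the full sample contains $x_i$. The event $E_i(u)$ is independent of $\xi_i$, so Lemma 3 gives

$$a\sum_iK(x_i-u)\,P(E_i(u))\le\min\Big\{D+1,\ \sum_iK(x_i-u)\Big\}.$$

The points within distance $\sqrt{2\ln N}$ of $\Omega$ have volume at most $CL^{n/2}R^n$. Elsewhere $K(x_i-u)\le N^{-1}e^{-|x_i-u|^2/2}$, so that region contributes at most $C$ to the integral.

**Theorem 4.** Under the assumptions of Theorem 2, and for either locality function, the algorithm with a random center satisfies

$$p^+\le C\,L^{1+n/2}\,h/k.$$

Under (3), the sample size suggested by (1) is therefore sufficient at the test point, up to logarithms, once the center is randomized.

Our lower bounds are worst-case statements about sets of classifiers built for the purpose. They show what the VC-dimension alone can guarantee, and do not assert that linear classifiers behave in this way. We have not determined the exact logarithmic factors, the case $n=1$ of Theorem 3, or the effect of a width selected from the data.

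## Appendix 1: Proof of Lemma 1.

There are at most $l^{1+n/2}$ cells, so a failure probability of $Ce^{-cL^2}$ per cell is enough for parts 1 and 2.

If $q=1$, take $M=1$ and $t=-\nu/2$. The target is the whole cell. Bernstein's inequality gives parts 1 and 2, and part 3 is trivial.

Suppose now that $L^2/\nu\le q\le1/L$. Then $\nu\ge L^3$, and $\Delta=L\sqrt\nu$ is $o(\nu)$. By Bernstein's inequality, we may condition on data for which the points lie in distinct boxes and, in every cell, the numbers of ones and zeros are within $\Delta$ of $\nu/4$ and $3\nu/4$.

For every target, $Z(T)$ then has the law of $Z_0+X-Y$. The three terms are independent, and $X$ and $Y$ are binomial with means at most $3q\Delta$. The term $Z_0$ is a difference of independent binomial variables,

$$Z_0=\mathrm{Bin}(\lfloor\nu/4-\Delta\rfloor,q)-\mathrm{Bin}(\lfloor3\nu/4-\Delta\rfloor,q),$$

and its law depends neither on the cell nor on the data.

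Put $\pi(s)=P\{Z_0\ge s\}$, and let $t$ be an integer maximizing $e^s\pi(s)$. Then

$$\pi(t+s)\le e^{-s}\pi(t)\quad\text{for all integers }s. \tag{18}$$

Moreover,

$$e^t\pi(t)\ge\pi(0)\ge(1-q)^\nu\ge e^{-2q\nu},\qquad e^{2t}\pi(t)\le Ee^{2Z_0}\le e^{2q\nu}.$$

Dividing the square of the first inequality by the second gives $\pi(t)\ge e^{-6q\nu}$. We take

$$M=\lceil L^2/\pi(t)\rceil\le e^{7q\nu}.$$

*Part 1.* The number of training points in a target is binomial with mean at most $2q\nu$. The probability that it exceeds $m$ for some target of a given cell is at most $Me^{-m+4q\nu}\le e^{-L^2}$.

*Part 2.* By Markov's inequality,

$$P\{Z(T)\ge t-w\}\ge\pi(t)\,P\{Y\le w\}\ge\pi(t)/2.$$

All $M$ targets of a cell therefore fall below $t-w$ with probability at most $e^{-L^2/2}$. In the other direction, (18) gives

$$M\,P\{Z(T)\ge t+w\}\le M\pi(t)\,e^{-w}Ee^X\le2L^2e^{-w+6q\Delta}\le2L^2e^{-L^2}.$$

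*Part 3.* Given $x_0$, the weights $K(x_i-x_0)$ are independent and have no atoms. We may therefore also assume that distinct sets of training points have distinct gains.

For a set $\tau$ of training points in $Q_0$, let $P_\tau$ be the probability that a target has trace $\tau$. Let $F_\tau$ be the probability that a target has a larger gain than $\tau$.

If $|\tau|\le m$, then $|\tau|\le24\nu/L$, and at least $\nu/5$ points of $Q_0$ labelled 1 lie outside $\tau$. Adding any one of them increases the gain and multiplies the probability by $q/(1-q)$. Thus

$$P_\tau\le\frac5{q\nu}F_\tau\le\frac5{L^2}F_\tau.$$

The intervals $[F_\tau,F_\tau+P_\tau)$ are disjoint, and every point $v$ of such an interval satisfies $F_\tau\le v\le2F_\tau$. The probability of a tie for the maximum at a trace of size at most $m$ is therefore at most

$$\binom M2\sum_{|\tau|\le m}P_\tau^2(1-F_\tau)^{M-2}\le\frac{5M^2}{2L^2}\int_0^\infty ve^{-(M-2)v/2}\,dv\le\frac C{L^2}.$$

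Larger traces are excluded by part 1. ∎

## Appendix 2: Proof of Lemma 2.

Put $\rho=1/L$, and consider the shell $\rho/2\le|x-x_0|\le\rho$. It misses $Q_0$, because $\sqrt n\,\delta<\rho/2$. With probability at least $1-2n/L$, it lies in $\Omega$.

In that case it contains on average at least $ck\rho^n\ge cLH$ examples labelled 1. By Chebyshev's inequality, it contains at least $2H$ of them with probability at least $1-C/L$.

Each of these points has weight $K(b-x_0)\in[1/2,1]$. Add them to $B$ in order of index, and stop before the total weight $\sigma$ exceeds $H-1$. Then $|B|\le2H$ and

$$H-2<\sigma=G_B(x_0)\le H-1.$$

This selection depends only on the labels and on the distances to $x_0$. Given these, the directions of the vectors $b-x_0$ are independent and uniform. The weighted mean

$$v=\frac1\sigma\sum_{b\in B}K(b-x_0)\,(b-x_0)$$

thus has conditional second moment at most $\rho^2/\sigma$. With probability at least $1-8/L^2$, we have $4|v|^2\le1/H$.

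For any $u\in\mathbb R^n$, Hoeffding's lemma, applied to the probability weights $K(b-x_0)/\sigma$, gives

$$\sum_bK(b-x_0-u)=e^{-|u|^2}\sum_bK(b-x_0)\,e^{2u\cdot(b-x_0)}\le\sigma\exp\{-|u|^2+2u\cdot v+2\rho^2|u|^2\}.$$

We have $2u\cdot v\le|u|^2/4+4|v|^2$ and $2\rho^2\le1/4$. The right side is therefore at most

$$(H-1)\,e^{1/H}e^{-|u|^2/2}\le He^{-|u|^2/2}.$$

Since $|u|\ge d(x_0+u,Q_0)$, the set $B$ satisfies (7). ∎

## Appendix 3: Proof of Lemma 4.

The norms of the gradient and of the Hessian of $K_2$ at $z$ are at most $(2+4|z|^2)e^{-|z|^2}$. This is at most $(2+8\ln N)K_2(z)$ when $|z|^2\le2\ln N$, and at most $4/N$ otherwise. By (12), the gradient and the Hessian of $G_A$ have norm at most $\Lambda$ wherever $G_A\ge0$.

Consider the continuous function $\max(G_A(z),0)+\Lambda|z|^2/2$. At every point, it is touched from below by a smooth function whose Hessian at that point is nonnegative. It is therefore convex: on a line, after adding $\varepsilon|z|^2$ and subtracting any affine function, it has no local maximum. Consequently, whenever $G_A(x)\ge0$,

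$$\max(G_A(z),0)\ge G_A(x)+\nabla G_A(x)\cdot(z-x)-\tfrac\Lambda2|z-x|^2\quad\text{for all }z. \tag{19}$$

*Part 1.* Let $A$ be optimal at $x\in\Omega$, and put $g=\nabla G_A(x)$. Since $|g|\le\Lambda$, some $u\in U_\delta$ is within $\sqrt n\,\delta/2$ of $x+g/(2\Lambda)$. The vector $b=g+2\Lambda(x-u)$ then has norm at most $\Lambda\sqrt n\,\delta$. By (19), for every $z$,

$$V(z)+\Lambda|z-u|^2-\Lambda|x-u|^2\ge V(x)+b\cdot(z-x)+\tfrac\Lambda2|z-x|^2\ge V(x)-\frac{|b|^2}{2\Lambda}.$$

Minimizing over $z$ proves part 1.

*Part 2.* We show that $n+1$ classifiers certify each value $W(u)$. This is the small-basis argument common in geometric sampling (Clarkson & Shor, 89).

Let $z_u$ attain the minimum defining $W(u)$. Since $W(u)\le V(u)\le D\le\Lambda$, we have $|z_u-u|\le1$.

At a minimum of a finite maximum of smooth functions, zero is a convex combination of the active gradients. Thus $2\Lambda(u-z_u)$ is a convex combination of vectors $\nabla G_A(z_u)$, with $A$ optimal at $z_u$. By Carathéodory's theorem, a family $\mathcal A_u$ of at most $n+1$ such sets suffices. Averaging (19) at $x=z_u$ with the same coefficients gives

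$$\max_{A\in\mathcal A_u}\max(G_A(z),0)+\Lambda|z-u|^2\ge W(u)\quad\text{for all }z.$$

If $x_i$ belongs to no member of $\mathcal A_u$, changing $\xi_i$ leaves the left side unchanged. It therefore cannot decrease $W(u)$.

Now suppose that $\xi_i=1$ and $\partial_iV_\delta(x_i)>0$, and let $u$ attain the maximum defining $V_\delta(x_i)$. Changing $\xi_i$ must decrease $W(u)$, so $x_i$ belongs to some $A\in\mathcal A_u$. By part 1,

$$\Lambda|x_i-u|^2=W(u)-V_\delta(x_i)\le\Lambda(1+n/2).$$

Hence $|x_i-z_u|\le C$ and $K(x_i-z_u)\ge c$. Each $A\in\mathcal A_u$ has $S_A(z_u)\le D$, so each grid point $u$ accounts for at most $(n+1)D/c$ such indices. Summing over $U_\delta$ proves part 2. ∎
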